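**Original Contribution**

Claude

*Autonomous unpublished manuscript*

# Exact limits on the recall of multi-frequency rhythms by weakly coupled phase oscillators

### Abstract

Nishii (1998) extended his learning rule for oscillators to rhythms with frequency ratio $n_1:\dots:n_N$, and observed that two oscillators recall a 2:1 rhythm from random initial phases. We determine how far such recall can be carried in networks of phase oscillators with weak, smooth, pairwise couplings, however these are learned. In the averaged model on a connected graph with two-way connections, the largest probability of recall from uniformly random phases is exactly $\prod_q p^{1-c(q)}$. Here $q$ runs over the powers of all primes $p$, and $c(q)$ counts the connected components formed by the oscillators with $q\nmid n_i$. A similar formula holds for feed-forward networks. We then treat two-way networks without averaging, as the coupling strength $\varepsilon$ tends to zero. For an integer $k\ge1$ and $k<\alpha<k+1$, the best probability that can be guaranteed against all perturbations of size $\varepsilon^\alpha$ is given by the same product on the $k$-th power of the graph.

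### Key words

coupled oscillators, frequency ratio, basin of attraction, central pattern generator

# 1 Introduction

The components of a motor rhythm need not share one frequency, as the coordination of breathing with stepping shows. A pattern generator that has stored such a rhythm should be able to restart it without being given the initial phases. This requires a large basin of attraction as well as local stability.

Nishii (1998) proposed a rule by which phase oscillators learn their frequencies and coupling weights from teacher signals. For feed-forward networks he gave conditions for the convergence of learning and for the local stability of the learned pattern. By averaging, he extended the rule to arbitrary integer frequency ratios. He remarked that recall from random phases depends on the coupling function, and he obtained it in a simulation of two oscillators with ratio 2:1. This leaves open whether suitable coupling functions give such recall for general ratios and networks.

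For the ratio $1:\dots:1$, almost global locking has since been proved for acyclic networks (Delabays et al., 2019) and, with suitable controllers, for all connected graphs (Mallada et al., 2016). For other ratios, the resonant terms that survive averaging are well understood (Ermentrout, 1981, Hoppensteadt and Izhikevich, 1997), and the phase ambiguity of a subharmonic is classical (Goto, 1959). Network architecture can constrain average frequencies (Golubitsky et al., 2006). Unconnected oscillators can also interact at higher orders of the coupling strength (Kumar and Rosenblum, 2021, Nijholt et al., 2022, von der Gracht et al., 2023). To our knowledge, the largest basin that a given rhythm can have on a given graph has not been determined.

In this article we determine it for the averaged model, on both two-way and feed-forward networks. The answer can be exponentially small in the number of oscillators, and no learning rule can improve it. For two-way networks we then find exactly how much the terms neglected in averaging can add, and how small the model errors must be for this gain to survive.

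# 2 Limits of recall: Counting the copies of a rhythm

Let $\mathbf S=\mathbf R/\mathbf Z$ and $N\ge2$, and let $n=(n_1,\dots,n_N)$ consist of positive integers with greatest common divisor 1. After a choice of the time unit and of the origin of each phase, the desired rhythm is the closed orbit
$$O=\{nt:t\in\mathbf R\}\subset\mathbf S^N .$$
With the teacher removed, the dynamics is
$$\dot\theta_i=n_i+\varepsilon\sum_{j\in J_i}R_{ij}(\theta_i,\theta_j)+E_i(\theta),\qquad i=1,\dots,N. \tag{1}$$
The $R_{ij}$ are arbitrary smooth functions. They include all weights and phase delays and, as constant terms, detunings of the intrinsic frequencies. The smooth field $E$ represents errors of the model.

We consider two kinds of network.

- In a *reciprocal* network, $J_i$ is the set of neighbors of $i$ in a connected graph $G$. No relation between $R_{ij}$ and $R_{ji}$ is assumed.
- In a *feed-forward* network, as in Nishii's theorems, $J_1=\emptyset$ and $\emptyset\ne J_i\subset\{1,\dots,i-1\}$ for $i\ge2$.

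Put
$$M=\operatorname{lcm}(n_1,\dots,n_N),\quad m_i=M/n_i,\quad g_{ij}=\gcd(m_i,m_j),\quad z_i=m_i\theta_i\in\mathbf R/m_i\mathbf Z .$$
In the coordinates $z$, the orbit $O$ is the diagonal $\{(\tau,\dots,\tau):\tau\in\mathbf R\}$. Distances are measured in the maximum norm of $\theta$.

Fix an accuracy $0<\rho<1/(4M)$. An initial state *recalls* the rhythm if $\operatorname{dist}(\theta(t),O)<\rho$ for all large $t$. The *recall probability* $\mathcal P$ is the Lebesgue measure of the set of these states.

Averaging replaces $R_{ij}$ by $\int_0^1R_{ij}(\theta_i+n_it,\theta_j+n_jt)\,dt$. By Bézout's identity this depends only on $z_i-z_j$ modulo $g_{ij}$. With $E=0$ we obtain the averaged model used by Nishii,
$$\dot\theta=n+\varepsilon X(\theta),\qquad X_i=\sum_{j\in J_i}X_{ij}(z_i-z_j), \tag{2}$$
where $X_{ij}$ can be any smooth function of period $g_{ij}$. We call such an $X$ a *pair field* on the network.

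For a power $q>1$ of a prime $p$, let
$$V_q=\{i:\ q\nmid n_i\}.$$
This set is never empty. For a connected graph $K$ on the oscillators, let $c_K(q)$ be the number of components of the subgraph induced on $V_q$. For a feed-forward network, let $s(q)$ be the number of members of $V_q$ with no input from $V_q$. Define
$$A(K)=\prod_q p^{\,c_K(q)-1},\qquad A_{\rm ff}=\prod_q p^{\,s(q)-1}. \tag{3}$$
Only the prime powers dividing $M$ contribute.

**Theorem 1** *In the averaged model (2), the maximum of $\mathcal P$ over all coupling functions is*

1. *$1/A(G)$ for the reciprocal network on $G$;*
2. *$1/A_{\rm ff}$ for a feed-forward network.*

*When the maximum is 1, the couplings can be chosen so that every initial state recalls the rhythm.*

The number $A(G)$ counts the shifted copies of the rhythm that no connection can distinguish, which gives the upper bound. To attain it, almost every solution must be led to one of these copies. We do this with smooth couplings that carry out a backtracking search on a depth-first tree. The discrete form of that search comes from constraint satisfaction (Freuder and Quinn, 1985, Collin et al., 1991). Our couplings have dead zones in the sense of Ashwin et al. (2019).

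**Remark** The value in part 1 can be approached with Nishii's couplings $\sum_l w^l_{ij}P(\theta_i)Q(\theta_j-\psi^l_{ij})$, if enough delays are allowed and the smooth functions $P,Q$ have no zero Fourier coefficient. The average of $P(\theta_i)Q(\theta_j)$ then has no zero Fourier coefficient as a function on $\mathbf R/g_{ij}\mathbf Z$. Its translates therefore span a uniformly dense subspace, and Lemma 2(c) in Appendix A applies.

We now return to eq. (1) on a reciprocal network. The couplings may depend on $\varepsilon$. Such a family is *admissible* if each of its $C^r$ norms stays bounded as $\varepsilon\to0$. Let $G^k$ join the oscillators at distance at most $k$ in $G$, and put $A_k=A(G^k)$. The constants below may depend on $G,n,\rho,k$ and the family, but not on $\varepsilon$.

**Theorem 2** *For every admissible family on $G$ and every integer $k\ge1$, there are $C,c>0$ such that the following hold for all small $\varepsilon$.*

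1. *Some smooth $E$ with $\|E\|_{C^1}\le C\varepsilon^{k+1}$ gives $\mathcal P\le 1/A_k+C\varepsilon$.*
2. *If $E=0$, then at each time $0\le t\le c\,\varepsilon^{-1}\log(1/\varepsilon)$ the probability that $\operatorname{dist}(\theta(t),O)<\rho$ is at most $1/A_1+C\varepsilon$.*

**Theorem 3** *For every integer $k\ge1$ and every $\delta>0$, there are an admissible family on $G$ and $c>0$ such that*
$$\mathcal P\ge 1/A_k-\delta$$
*for all small $\varepsilon$ and all smooth $E$ with $\sup|E|\le c\,\varepsilon^k$. If $A_k=1$, they can be chosen so that every initial state recalls the rhythm.*

In Theorem 3, a path of length at most $k$ serves as a connection of strength $\varepsilon^k$. Creating missing connections by fast oscillations is an idea from control theory (Sussmann and Liu, 1991, Michalowsky et al., 2017). There the oscillations are external inputs. Here they are harmonics of the oscillators themselves.

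For $k<\alpha<k+1$, Theorems 2 and 3 combine to give
$$\sup_{\text{admissible families}}\ \liminf_{\varepsilon\to0}\ \inf_{\|E\|_{C^1}\le\varepsilon^\alpha}\mathcal P=\frac1{A_k}. \tag{4}$$
Let $k^*$ be the least $k$ for which every $V_q$ is connected in $G^k$. If $k^*\ge2$, the tolerance of reliable recall has exact order $\varepsilon^{k^*}$. One design recalls from every state under all errors up to $c\,\varepsilon^{k^*}$, while every design falls to $\mathcal P\le\frac12+O(\varepsilon)$ under some error of size $C\varepsilon^{k^*}$.

The proofs are given in the appendices.

# 3 Examples

### 3.1 Adding oscillators to the 2:1 pattern

For two oscillators the products (3) equal 1, which is consistent with Nishii's simulation. Now let his fast oscillator drive $N-1$ slow ones, with no other connections, so that $n=(2,1,\dots,1)$. Then $V_2$ consists of $N-1$ isolated oscillators, and the best recall probability in the averaged model is $2^{-(N-2)}$. One added oscillator already reduces it to $1/2$. Making the connections reciprocal does not help.

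On any tree, the components of $V_q$ can be counted as vertices minus edges, which gives
$$A(G)=\prod_{ij\in G}\operatorname{lcm}(n_i,n_j)\Big/\prod_i n_i .$$
For example, the chain 2:3:5 has $A=3$.

### 3.2 A rhythm that needs recurrent connections

Place the frequencies $2,3,5,7$ on a ring of four oscillators. Every $V_q$ is a path or the whole ring, so the reciprocal ring can recall the rhythm from every state.

Consider instead any feed-forward network that uses only edges of this ring. Let $p$ be the frequency opposite to the last oscillator. The two ring neighbors of the last oscillator belong to $V_p$ and have no input from $V_p$. Hence $s(p)\ge2$, and $\mathcal P\le1/2$ in the averaged model. The feed-forward assumption in Nishii's theorems thus restricts what can be recalled.

### 3.3 The cost in connections and in precision

Give two oscillators frequency 1 and all others frequency 2. Then $A_k=2$ until $k$ reaches the distance between the two. In the averaged model, therefore, only the complete graph can recall every rhythm made of the frequencies 1 and 2 with probability above $1/2$. A tree suffices for equal frequencies.

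The same example shows that the maximum of $k^*$ over all rhythms is the diameter of $G$. On a nearest-neighbor chain, the rhythm $1:2:\dots:2:1$ has tolerance of order $\varepsilon^{N-1}$. The value (4) can also have several steps. The chain 1:2:1:2:2:1 has $A_1=4$, $A_2=2$ and $A_3=1$.

# 4 Discussion

Averaging gives a multi-frequency network the same form as a network of equal frequencies, and this is what allows Nishii's rule to be extended. Recall from random phases does not extend in the same way. In the reciprocal averaged model it can be made certain exactly when every $V_q$ is connected.

The perturbation in Theorem 2 is a worst case and need not be pairwise. A bound valid for all times must allow some perturbation, because by Theorem 3 an exactly specified network can recall any rhythm on any connected graph.

Our constructions show what couplings can achieve, and we do not claim that a local learning rule finds them. They use widely separated time scales and high harmonics, so their constants are poor for large $N$. We leave open the optimum for general directed graphs and for oscillators with amplitude variables. We also leave open the shortest recall time when $E=0$ and $k^*\ge2$. For a fixed success probability between $1/2$ and 1, our proofs place its order between $\varepsilon^{-1}\log(1/\varepsilon)$ and $\varepsilon^{-k^*}$.

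# Appendix A Proof of Theorem 1

A pair field is invariant under translation by $O$. The solutions of eq. (2) are therefore $\theta(t)=nt+\phi(\varepsilon t)$ with $\dot\phi=X(\phi)$. Since $\theta$ and $\phi$ have the same distance from $O$, we work with $\phi$.

### A.1 The upper bound for reciprocal networks

For a connected graph $K$, define the group
$$H(K)=\{\theta:\ z_i\equiv z_j \pmod{g_{ij}}\ \text{ for all edges } ij\in K\}\supset O .$$
Call a point *integral* if all its $z_i$ are integers. The integral points of $H(K)$ are generalized splines in the sense of Gilbert et al. (2016), reduced modulo the $m_i$.

**Lemma 1**

(a) *$H(K)$ consists of $A(K)$ cosets of $O$, each containing an integral point.*

(b) *An integral point outside $O$ is at distance at least $1/(2M)$ from $O$. The same statement holds on any subset of the coordinates, with $O$ replaced by its projection.*

(c) *On a clique of $K$, each point of $H(K)$ agrees with some point of $O$.*

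*Proof.* (a) On $H(K)$ all the differences $z_i-z_j$ are integers, so every coset of $O$ contains an integral point. It then contains exactly $M$ of them, as $O$ does.

We count the integral points one prime at a time, by the Chinese remainder theorem. Let $p^e$ and $p^{e_i}$ be the exact powers of $p$ in $M$ and $m_i$. Write $z_i \bmod p^{e_i}$ in base $p$. For $1\le b\le e$, oscillator $i$ has a $b$-th digit exactly when $e_i\ge b$, that is, when $i\in V_q$ with $q=p^{e-b+1}$. The congruence on an edge says that its two ends agree in every digit they both have. The $b$-th digits can therefore be chosen in $p^{c_K(q)}$ ways. Multiplying over $b$ and $p$ and dividing by $M$ gives $A(K)$.

(b) Suppose that the distance from the diagonal point $\tau$ is less than $1/(2M)$. Then each $z_i$ is congruent modulo $m_i$ to an integer at distance less than $1/2$ from $\tau$. There is only one such integer, so the point is on the diagonal.

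(c) By (a) we may assume that the point is integral. On a clique the congruences $\tau\equiv z_i\pmod{m_i}$ are pairwise compatible, so they have a common solution. ∎

We shall use the following *symmetry bound*. Suppose that a flow commutes with the translations in $H(K)$, and let $r<1/(4M)$. Consider the set of initial states whose solutions are within $r$ of $O$, either at one given time or at all large times. By Lemma 1(a,b) this set has $A(K)$ disjoint translates, so its measure is at most $1/A(K)$.

Every pair field on $G$ is invariant under $H(G)$. Hence $\mathcal P\le1/A(G)$.

### A.2 A network that attains the bound

Call a $C^1$ curve $\phi:[0,\infty)\to\mathbf S^N$ a *$\sigma$-solution* if $|\dot\phi-X(\phi)|\le\sigma$ at all times.

**Lemma 2** *For every connected $K$ and $0<r<1/(4M)$, there is a pair field $X$ on $K$ with the following properties.*

(a) *Every $(1/M)$-solution eventually stays within $r$ of $H(K)$.*

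(b) *Almost every exact solution converges to a point of $H(K)$.*

(c) *For each $\delta>0$ there are $\sigma,T>0$ and a set of measure at least $1/A(K)-\delta$ such that every $\sigma$-solution starting in this set is within $r$ of $O$ for $t\ge T$.*

*Proof.* **Construction.** Take a depth-first spanning tree of $K$ with root 1. Every edge of $K$ then joins a vertex to one of its ancestors. Let $d(i)$ be the depth of $i$ and $\pi(i)$ its parent. Lift the $z_i$ to real numbers along the curve, and put $x_i=z_i-z_{\pi(i)}$ for $i\ne1$. Set
$$\beta=\frac1{6(N+1)},\qquad a=\min\Big(\frac\beta4,\frac r{2N}\Big).$$
The intervals $[l-a,l+a]$, $l\in\mathbf Z$, are called *windows*, and the intervals between them *gaps*. Choose smooth functions as follows.

- The function $f$ has period 1, satisfies $-a\le f\le1$, and equals 1 in the gaps. Its zeros modulo 1 are exactly $0$ and $a/2$, with $f'(0)<0<f'(a/2)$.
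- For each positive integer $g$, the function $h_g$ has period $g$ and values in $[0,1]$. It is 0 within $1/8$ of $g\mathbf Z$, and 1 at distance at least $1/4$ from $g\mathbf Z$.

Define $X$ by $\dot z_1=0$ and, for $i\neq1$,
$$\dot z_i=\Lambda^{d(i)}\big(f(x_i)+S_i\big),\qquad S_i=\sum_{\substack{j\text{ ancestor of }i\\ ij\in K}}h_{g_{ij}}(z_i-z_j)+\sum_{j\text{ child of }i}h_1(x_j). \tag{A.1}$$
This is a pair field on $K$, and $0\le S_i\le N-1$. An oscillator is pushed forward when it disagrees with an ancestor, or when one of its children is still searching.

Take $\Lambda$ so large that $\eta=2NM/\Lambda$ satisfies
$$\eta<a/4,\qquad f<-\eta\ \text{ on }[a/8,3a/8].$$
In the *local time* $u=\Lambda^{d(i)}t$ of oscillator $i$, a $(1/M)$-solution obeys
$$\frac{dx_i}{du}=f(x_i)+S_i+\xi_i,\qquad|\xi_i|\le\frac{N+2}\Lambda\le\eta . \tag{A.2}$$
The term $\xi_i$ contains the motion of the parent and the errors in $\dot z_i$ and $\dot z_{\pi(i)}$.

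**The search.** Let $i\ne1$. Let $I$ be a compact time interval in which $x_j$ stays in one window for every ancestor $j\ne1$ of $i$. Give each ancestor $j$ the integer label $\zeta_j$ obtained by adding the centers of these windows along the path from the root, with $\zeta_1=0$.

Say that the labels *extend to $i$* if the subtree rooted at $i$ can be given integer labels so that $\zeta_v\equiv\zeta_{v'}\pmod{g_{vv'}}$ on every edge of $K$ with an end in that subtree. We claim the following, with time measured in the local time of $i$.

- **(E)** If the labels extend to $i$, then $x_i$ spends time at most $2M$ in the gaps during $I$.
- **(N)** If they do not, then $\int_Ih_1(x_i)\,du\ge\beta|I|-1$.

We prove this by induction from the leaves, assuming it for the children of $i$, if any.

Each window for $x_i$ determines a label $\zeta_i$. Call the window *good* if $\zeta_i$ satisfies the congruences on the edges from $i$ to its ancestors and the labels then extend to every child of $i$. Otherwise call it *bad*. Goodness depends only on the center of the window modulo $m_i$. No edge joins the subtrees of two different children, so the labels extend to $i$ exactly when a good window exists.

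Let $x_i$ stay in one window during $J\subset I$. For an ancestor $j$, the difference $z_i-z_j$ is within $Na<1/8$ of $\zeta_i-\zeta_j$. Thus $h_{g_{ij}}(z_i-z_j)$ is 0 if the congruence holds and 1 if it fails. The local time of a child runs $\Lambda$ times faster than that of $i$, so the induction hypothesis gives
$$\int_JS_i\,du\le\eta\quad\text{(good window)},\qquad\int_JS_i\,du\ge\beta|J|-\eta\quad\text{(bad window)}. \tag{A.3}$$
Three facts follow from eqs. (A.2) and (A.3).

(i) In a gap and at its ends, $1/2\le dx_i/du\le N+1$. Hence $x_i$ can leave a window only at its right end, never returns to it, and crosses a gap in time at most 2.

(ii) A stay $J$ in a bad window satisfies $2a\ge(\beta-a-\eta)|J|-\eta$. Since $\beta\ge4a$ and $\eta<a/4$, we have $|J|<1$.

(iii) A good window entered from the left is not left during $I$. Otherwise $x_i$ would cross the translate of $[a/8,3a/8]$ in that window. There $f+\xi_i<0$, so $x_i$ can advance by at most $\eta<a/4$, which is too little.

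If a good window exists, there is one among any $M$ consecutive windows. By (iii), $x_i$ then visits at most $M$ gaps, and (i) gives (E).

If all windows are bad, then by (i) and (ii) $x_i$ crosses at least $|I|/3-2$ complete gaps. In each of them $h_1=1$ for a time at least $1/(2(N+1))$. This gives (N).

**Proof of (a).** The label $\zeta_1=0$ extends to every child of the root, by taking all labels zero. Suppose that from some time on the ancestors of $i$ stay in fixed windows, with labels that extend to $i$. By (E) and (i), $x_i$ eventually stays in one window. By (ii) this window is good, so the same supposition holds for the children of $i$.

Eventually, then, all oscillators have fixed labels satisfying all the congruences. The point with coordinates $z_1+\zeta_i$ lies in $H(K)$, and $|z_i-z_1-\zeta_i|\le Na<r$.

**Proof of (b).** We use an elementary fact:

($*$) Let $F$ be continuous and periodic, take both signs, and have isolated zeros. If $\dot x=F(x)+o(1)$ as $t\to\infty$, then $x$ converges to a zero of $F$.

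Indeed, take any point where $F\ne0$. At large times, $x$ can cross this point and its periodic translates only in the direction of $F$. So $x$ is bounded and converges, and its limit must be a zero.

Once all labels are fixed, every $S_i$ vanishes. An exact solution then satisfies
$$\dot x_i=\Lambda^{d(i)}f(x_i)-\Lambda^{d(i)-1}f(x_{\pi(i)}),$$
where the last term is absent for the children of the root. Applying ($*$) down the tree shows that each $x_i$ converges to a zero of $f$.

On the torus $\mathbf S^N/O$, which has the $x_i$ as local coordinates, there are finitely many such limits. The $S_i$ vanish near each of them, so the Jacobian is triangular with diagonal entries $\Lambda^{d(i)}f'(x_i)\ne0$. A limit with some $x_i\equiv a/2 \pmod 1$ has a positive eigenvalue, and its stable manifold has measure zero. The other limits lie in $H(K)$. The same Jacobian shows that $O$ is a hyperbolic sink on $\mathbf S^N/O$.

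**Proof of (c).** By (b) and symmetry, the basin of this sink has measure exactly $1/A(K)$. Take a compact subset of the basin with measure at least $1/A(K)-\delta$. A small sublevel set of a quadratic Lyapunov function at the sink lies within $r$ of $O$, and no $\sigma$-solution can leave it if $\sigma$ is small. All exact solutions from the compact subset are in its interior at a common time $T$. By Gronwall's inequality, so are the $\sigma$-solutions for small $\sigma$. ∎

Taking $K=G$ and $r=\rho$ gives $\mathcal P=1/A(G)$. If $A(G)=1$, then $H(G)=O$, and by (a) every state recalls the rhythm. This proves the reciprocal case.

### A.3 Feed-forward networks

For $i\ge2$, put
$$\ell_i=\operatorname{lcm}_{j\in J_i}g_{ij},\qquad \ell_i^*=\operatorname{lcm}_{j<i}g_{ij}=\gcd\big(m_i,\operatorname{lcm}(m_1,\dots,m_{i-1})\big).$$
The exponent of $p$ in $\ell_i^*/\ell_i$ counts the digits that $i$ shares with an earlier oscillator but with no member of $J_i$. The digit belonging to $V_q$ is counted in this way for $s(q)-1$ oscillators. Hence $\prod_{i\ge2}\ell_i^*/\ell_i=A_{\rm ff}$.

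Let $O_i$ be the projection of $O$ on the first $i$ coordinates. Let $\mathcal P_i$ be the probability that the first $i$ phases eventually stay within $\rho$ of $O_i$. This event implies the corresponding event for $i-1$.

Shifting $z_i$ by $\ell_i$ maps solutions of the first $i$ equations to solutions. The integral point $(0,\dots,0,z_i)$ belongs to $O_i$ exactly when $\ell_i^*\mid z_i$. Fix the first $i-1$ initial phases. By Lemma 1(b), at most one of the initial values
$$z_i(0)+b\,\ell_i,\qquad b=0,1,\dots,\ell_i^*/\ell_i-1, \tag{A.4}$$
can succeed. Thus $\mathcal P_i\le(\ell_i/\ell_i^*)\mathcal P_{i-1}$, and $\mathcal P\le1/A_{\rm ff}$.

To attain this value, take $a,f,h_g$ as above with $r=\rho$, choose any $\pi(i)\in J_i$, and set
$$\dot z_1=0,\qquad\dot z_i=f(z_i-z_{\pi(i)})+\sum_{j\in J_i}h_{g_{ij}}(z_i-z_j).$$
Let $C_i$ be the event that $z_1,\dots,z_i$ converge and that, for some real $\tau$, their limits satisfy $z_j-\tau\in m_j\mathbf Z+[0,ja/2]$. The event $C_1$ always holds.

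Given $C_{i-1}$, the equation for $z_i$ has the form ($*$). Its limiting right side is at least 1 when $z_i-z_{\pi(i)}$ is in a gap. In a window, let $\zeta$ be the integer nearest to $z_i-\tau$. Since $(N+1)a<1/8$, the right side equals $f$ if $\ell_i\mid\zeta$, and is at least $1-a$ otherwise. Therefore $z_i-\tau$ converges to a point of $\ell_i\mathbf Z+[0,ia/2]$.

For one of the initial values (A.4), this limit lies in $\ell_i^*\mathbf Z+[0,ia/2]$. Changing $\tau$ by a multiple of $\operatorname{lcm}(m_1,\dots,m_{i-1})$ then gives $C_i$. Hence $C_N$ has probability at least $1/A_{\rm ff}$, and it holds for every initial state when $A_{\rm ff}=1$. Since $Na/2<\rho$, it implies recall. ∎

# Appendix B Proof of Theorem 2

We use the standard normal form recursion, arranged as in von der Gracht et al. (2023). Write $R_i=\sum_jR_{ij}$, and let $\partial_n$ be the derivative along $n$. For each member of the family we seek
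$$\Phi(\psi)=\psi+\sum_{l=1}^k\varepsilon^lw_l(\psi),\qquad Y=\sum_{l=1}^k\varepsilon^lY_l$$
such that
$$D\Phi\,(n+Y)=n+\varepsilon R\circ\Phi+O(\varepsilon^{k+1}). \tag{B.1}$$
Expanding in $\varepsilon$ with $R$ held fixed gives, at order $l$,
$$\partial_nw_l+Y_l=U_l,\qquad U_l=[\varepsilon^{l-1}]\,R\Big(\psi+\sum_{b<l}\varepsilon^bw_b\Big)-\sum_{b<l}Dw_b\,Y_{l-b}, \tag{B.2}$$
where $[\varepsilon^{l-1}]$ denotes the Taylor coefficient. A solution is
$$Y_l(\psi)=\int_0^1U_l(\psi+nt)\,dt,\qquad w_l(\psi)=\int_0^1t\,(U_l-Y_l)(\psi+nt)\,dt. \tag{B.3}$$
By admissibility, eq. (B.1) and the estimate $\Phi-\mathrm{id}=O(\varepsilon)$ hold in every $C^r$ norm. In particular, $\Phi$ is a diffeomorphism for small $\varepsilon$.

**Lemma 3** *The field $Y$ is invariant under translation by $H(G^k)$.*

*Proof.* Call a field *$l$-local* if each component $i$ is a finite sum of functions, each depending only on the phases in a connected set of at most $l+1$ vertices containing $i$. We show by induction that $U_l$, $Y_l$ and $w_l$ are $l$-local. The integrals (B.3) preserve this property, so it suffices to examine $U_l$.

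A term of the Taylor coefficient in eq. (B.2) is a derivative of some $R_{ij}$, multiplied by components $i$ or $j$ of fields $w_{b_1},w_{b_2},\dots$ with $b_1+b_2+\dots=l-1$. The connected sets belonging to these factors all meet $\{i,j\}$. Their union with $\{i,j\}$ is connected and has at most $l+1$ vertices.

In a nonzero term $(\partial w_{b,i}/\partial\psi_j)\,Y_{l-b,j}$, both connected sets contain $j$. Their union again has at most $l+1$ vertices. This completes the induction.

Each component of $Y$ is thus a sum of $O$-invariant functions, each depending only on a clique of $G^k$. Lemma 1(c) finishes the proof. ∎

For part 1, take
$$E=\big(D\Phi\,(n+Y)\big)\circ\Phi^{-1}-n-\varepsilon R .$$
By eq. (B.1), $\|E\|_{C^1}\le C\varepsilon^{k+1}$. With this error, the substitution $\theta=\Phi(\psi)$ turns eq. (1) exactly into $\dot\psi=n+Y(\psi)$.

Fix $r$ with $\rho<r<1/(4M)$. For small $\varepsilon$, recall implies that $\psi$ eventually stays within $r$ of $O$. By Lemma 3 and the symmetry bound, the initial values $\psi(0)$ with this property have measure at most $1/A_k$. Since $\det D\Phi=1+O(\varepsilon)$, part 1 follows.

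For part 2, take $k=1$ and $E=0$, so that $\dot\psi=n+\varepsilon Y_1(\psi)+O(\varepsilon^2)$. By Gronwall's inequality, dropping the remainder changes $\psi(t)$ by at most $C\varepsilon e^{C\varepsilon t}$. This is $O(\varepsilon^{1/2})$ for $t\le(2C\varepsilon)^{-1}\log(1/\varepsilon)$. The symmetry bound at time $t$, with the same $r$ and the same Jacobian estimate, gives the result. ∎

# Appendix C Proof of Theorem 3

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\mathbf e_v$ be the $v$-th unit vector. A Fourier mode $\mu\in\mathbf Z^N$ is *resonant* if $\mu\cdot n=0$. The formulas (B.3) send the resonant modes of $U_l$ to $Y_l$. They send every other mode to $w_l$, divided by $2\pi\sqrt{-1}\,\mu\cdot n$.

**Lemma 4** *Let $\tilde X$ be a pair field on $G^k$ whose pair functions are trigonometric polynomials. There is an admissible family on $G$ whose normal form of order $k$ is $Y=\varepsilon^k\tilde X+O(\varepsilon^{k+1})$.*

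*Proof.* **Construction.** The field $\tilde X$ is a finite sum of terms
$$\big(\gamma\,\mathrm e(\mu\cdot\theta)+\text{c.c.}\big)\mathbf e_i,$$
where $\mu$ is resonant and is supported on two vertices $i,j$ at distance $1\le d\le k$. For each term choose a path $j=v_0,v_1,\dots,v_d=i$ in $G$.

Put $L_0=-\mu_j$ and $L_d=\mu_i$. Let $L_1,\dots,L_{d-1}$ be positive powers of a large integer $B$, with no power used twice in the whole construction. The modes
$$\lambda_l=-L_{l-1}\mathbf e_{v_{l-1}}+L_l\mathbf e_{v_l},\qquad l=1,\dots,d,$$
add up to $\mu$. Add to $\varepsilon R_{v_lv_{l-1}}$ the function
$$\varepsilon\,\mathrm e(\lambda_l\cdot\theta)+\text{c.c.}\quad(l<d),\qquad\varepsilon^{k-d+1}\gamma'\,\mathrm e(\lambda_d\cdot\theta)+\text{c.c.}\quad(l=d).$$
Finally, add to $\varepsilon R$ a constant vector $\sum_{l=2}^k\varepsilon^lu_l$. The numbers $\gamma'$ and the real vectors $u_l$ are chosen below, independently of $\varepsilon$. The resulting family is admissible.

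Call the exponent of $\varepsilon$ in an exponential or constant term of $\varepsilon R$ its *weight*. All weights are positive, and the $d$ steps of a path have total weight $k$.

**The resonant products.** By eqs. (B.2) and (B.3), $Y$ is a polynomial of degree at most $k$ in the amplitudes of these terms. Each monomial corresponds to a multiset of at most $k$ terms. Its mode is the sum of their modes, and this sum must be resonant. Monomials of total weight above $k$ are $O(\varepsilon^{k+1})$.

In a given multiset, let $t_l$ be the multiplicity of the term $\lambda_l$ of a path minus that of its conjugate. The resonance condition is
$$\sum_{\text{paths}}\Big(t_1\mu_jn_j+t_d\mu_in_i+\sum_{l=1}^{d-1}(t_l-t_{l+1})\,n_{v_l}L_l\Big)=0 .$$
The left side is a polynomial in $B$ whose integer coefficients are bounded independently of $B$. For large $B$ it vanishes only if all the coefficients do. Hence $t_1=\dots=t_d$ on every path.

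If this common value is zero on every path, the monomial is constant in $\psi$. If it is nonzero on some path, every step of that path occurs, which already uses weight $k$. The only such multisets of weight at most $k$ are therefore the complete paths $\{\lambda_1,\dots,\lambda_d\}$ and their conjugates.

**The coefficient of a complete path.** Consider only the monomials formed from $\lambda_1,\dots,\lambda_d$ of one path, each used at most once. No nonempty proper subset is resonant, so the products $Dw_b\,Y_{l-b}$ in eq. (B.2) contribute nothing to these monomials.

Among them, component $v_0$ of $w=\Phi-\mathrm{id}$ is zero, and component $v_l$ always contains the amplitude of $\lambda_l$. In the expansion of $\mathrm e(\lambda_l\cdot(\psi+w))$, we therefore need only
$$\mathrm e(\lambda_l\cdot\psi)\big(1-2\pi\sqrt{-1}\,L_{l-1}w_{v_{l-1}}\big).$$
Following this along the path, the complete product appears only in component $v_d=i$, where it equals
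$$\varepsilon^k\gamma'\,\mathrm e(\mu\cdot\psi)\prod_{l=1}^{d-1}\frac{-L_l}{\mu_jn_j+L_ln_{v_l}} .$$
The product is nonzero, so we can choose $\gamma'$ to make this $\varepsilon^k\gamma\,\mathrm e(\mu\cdot\psi)$.

**The constant terms.** The remaining monomials of weight at most $k$ are constant and have weight at least 2. Their total coefficient at weight $l$ is $u_l$ plus a real vector that does not involve $u_l,\dots,u_k$. Choose $u_2,\dots,u_k$ successively to cancel them. ∎

Take the field $X$ of Lemma 2 with $K=G^k$ and $r=\rho/2$. Let $\sigma\le1/M$ be given by part (c) of that lemma. Approximate the pair functions of $X$ by trigonometric polynomials, so that $\sup|\tilde X-X|\le\sigma/2$, and apply Lemma 4.

Let $\theta(t)$ solve eq. (1) with $\sup|E|\le c\,\varepsilon^k$, where $c=\sigma/8$. By eq. (B.1), $\psi=\Phi^{-1}(\theta)$ satisfies
$$\dot\psi=n+\varepsilon^k\tilde X(\psi)+O(\varepsilon^{k+1})+(D\Phi)^{-1}E .$$
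For small $\varepsilon$ we have $\|(D\Phi)^{-1}\|\le2$. It follows that $\psi(t)-nt$, as a function of the slow time $\varepsilon^kt$, is a $\sigma$-solution for $X$.

By Lemma 2(c), $\psi(t)$ is within $\rho/2$ of $O$ for $t\ge T\varepsilon^{-k}$, whenever $\psi(0)$ lies in a fixed set of measure at least $1/A_k-\delta$. Since $\Phi-\mathrm{id}=O(\varepsilon)$ in $C^1$, we obtain $\mathcal P\ge1/A_k-2\delta$ for small $\varepsilon$. As $\delta$ is arbitrary, the first assertion follows.

If $A_k=1$, then $H(G^k)=O$, and Lemma 2(a) shows that every initial state recalls the rhythm. ∎
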